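\documentclass[12pt]{amsart}
\usepackage[letterpaper,margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{condition}{Condition}

\begin{document}

\title[Distinguishing Magnitude-Symmetric Matrices]{Distinguishing Magnitude-Symmetric Matrices by their Principal Minors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the question of which principal minors of a magnitude-symmetric matrix determine all the others. For generic matrices with any sparsity pattern, Brunel and Urschel showed that the order needed is exactly a graph invariant, the simple cycle sparsity. We give a short, self-contained proof of this theorem under a weaker genericity condition. The proof rests on one fact: if two such matrices agree on their principal minors of orders one and two, then they first disagree at the length of a shortest positive cycle along which their entries have different products. The same argument also gives a simple proof of the Brunel--Urschel guarantee for recovering a matrix in polynomial time from quadratically many principal minors.
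\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

In this paper, we revisit an identifiability question that comes from the study of determinantal point processes (DPPs). A DPP with kernel $K\in\R^{N\times N}$ is a random subset of $\{1,\ldots,N\}$ that contains each fixed set $S$ with probability equal to the principal minor of $K$ indexed by $S$ (see \cite{KT}). Samples therefore reveal a kernel only through its principal minors, and one would like to use minors of as low an order as possible. This leads to two forms of the \emph{principal minor assignment problem}: find the order up to which the principal minors determine the rest, and construct a matrix with these minors from few queries.

For symmetric matrices, both questions are governed by the chordless cycles of the sparsity graph. This idea goes back to Engel and Schneider \cite{ES}. Rising, Kulesza and Taskar \cite{RKT} gave a polynomial-time recovery algorithm, and Urschel, Brunel, Moitra and Rigollet \cite{UBMR} identified the order needed as the least $\ell$ for which the cycles of length at most $\ell$ span the cycle space.

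Without symmetry the known arguments are much longer. Loewy \cite{Loewy} proved that, under a rank hypothesis on off-diagonal blocks, the full list of principal minors fixes a matrix up to diagonal similarity and transposition. Chatterjee, Ghosh, Gurjar and Raj \cite{CGGR} described what happens without that hypothesis. Using Loewy's theorem, Aravind et al.\ \cite{ACGGRS} showed that order four suffices for a large class of matrices with no zero entries off the diagonal. Magnitude-symmetric matrices, which are the kernels of signed DPPs, were studied in the dense case by Brunel \cite{Brunel}. The closest work to ours is that of Brunel and Urschel \cite{BU}, who allowed any sparsity pattern. Their main theorem \cite[Theorem 1]{BU} says that, for a generic matrix, the order needed is exactly the simple cycle sparsity $\ell_+$ defined below. The difficulty is that the relevant cycles may now have chords, so that exponentially many of them can contribute to one minor. In \cite{BU} this is handled by describing the cycles of a minimal basis in detail and deriving an explicit formula for the sign of each one in terms of principal minors.

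\subsection{Our contributions}

We give a simpler proof of \cite[Theorem 1]{BU}. Instead of solving for the sign of a cycle, we compare two matrices on a minimal positive cycle where they disagree. In Section \ref{sec:signs} we observe that only spanning cycles survive in the difference of the two minors. In Section \ref{sec:flipped} we show that these do not cancel: two crossing chords pair them off with a constant ratio of weights, so we may delete the two chords and use induction. In Section \ref{sec:order} we read off both halves of the theorem (Theorem \ref{thm:main}). The proof needs no minimal cycle basis, no determinantal reduction to blocks, and no separate treatment of orders three and four. It also avoids the global description of the chords in \cite[Lemma 2]{BU}, the expansion in \cite[Lemma 3]{BU}, and one of the two genericity assumptions. In Section \ref{sec:alg}, which is not needed for Theorem \ref{thm:main}, we use the same lemmas to reprove the algorithmic result \cite[Theorem 2]{BU} (Theorem \ref{thm:alg}). We do not treat recovery from noisy minors \cite[Theorem 3]{BU}.

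Several ingredients come from \cite{BU}, and we reprove each of them. These are the cancellation of negative cycles, the chord arguments for Lemma \ref{lm:chords}(i) and (ii), the use of ears in Proposition \ref{prop:span}, and Step 2 and the lower bound in Section \ref{sec:alg}. The factor $1-r$ in the proof of Lemma \ref{lm:key} also appears in \cite[Lemma 4]{BU}. Looking at a minimal cycle on which two signings disagree is a classical device, familiar from Camion's theorem on totally unimodular signings \cite{Camion} and from de Pina's algorithm for minimum cycle bases (see \cite{survey}). One could deduce the non-cancellation from Loewy's theorem, but that would only move the difficulty, and we do not use it.

\subsection{Notation and Definitions}

Let $[N]=\{1,\ldots,N\}$. For $K\in\R^{N\times N}$ and $S\subseteq[N]$, let $\Delta_S(K)=\det(K_{i,j})_{i,j\in S}$. We call $K$ \emph{magnitude-symmetric} if $|K_{i,j}|=|K_{j,i}|$ for all $i,j$. Its \emph{charged sparsity graph} $G=([N],E,\epsilon)$ has an edge $\{i,j\}$ whenever $i\ne j$ and $K_{i,j}\ne0$, and the \emph{charge} $\epsilon_{i,j}=\pm1$ of this edge is given by $K_{j,i}=\epsilon_{i,j}K_{i,j}$.

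We write $G[S]$ for the subgraph induced by $S$. A \emph{cycle} is always a simple cycle, of length at least three. A \emph{chord} of a cycle $C$ is an edge of $G[V(C)]$ that is not in $C$. Two chords \emph{cross} if their four endpoints are distinct and alternate around $C$. A \emph{block} is a maximal two-connected subgraph with at least three vertices. Blocks are edge-disjoint, and each cycle lies in one of them.

We regard edge sets of subgraphs as vectors in $\mathsf{GF}(2)^E$, so that $+$ is symmetric difference. A \emph{signing} is a map $\sigma:E\to\{\pm1\}$, and we put $\sigma(H)=\prod_{e\in E(H)}\sigma(e)$. Then $\sigma(H+H')=\sigma(H)\sigma(H')$, and the signings are exactly the linear functionals on $\mathsf{GF}(2)^E$, written multiplicatively. A subgraph $H$ is \emph{positive} if $\epsilon(H)=+1$ and \emph{negative} otherwise. The cycle space $\cC(H)$ is the span of the cycles of $H$, and $\cC^+(H)$ is the subspace of its positive elements. Following \cite{BU}, the \emph{simple cycle sparsity} $\ell_+$ is the least $\ell\ge2$ such that, for every block $B$ of $G$, the positive cycles of $B$ of length at most $\ell$ span $\cC^+(B)$. Such an $\ell$ exists by Proposition \ref{prop:span}.

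\section{Principal Minors and Changes of Sign}\label{sec:signs}

In this section, we state our genericity condition and compute the effect of a change of signs on a principal minor. From now on, $K$ is a magnitude-symmetric matrix with charged sparsity graph $G$.

\begin{condition}\label{cond}
For every four-cycle $a\;b\;c\;d\;a$ of $G$, we have $K_{a,b}K_{c,d}\ne K_{a,d}K_{c,b}$.
\end{condition}

The results of \cite{BU} concern the smaller class $\cK$ of magnitude-symmetric matrices in which every such four-cycle satisfies both $|K_{a,b}K_{c,d}|\ne|K_{b,c}K_{d,a}|$ and
\[
K_{a,b}K_{b,c}K_{c,d}K_{d,a}\pm K_{a,b}K_{b,d}K_{d,c}K_{c,a}\pm K_{a,c}K_{c,b}K_{b,d}K_{d,a}\ne0
\]
for all choices of signs. The first of these requirements already implies Condition \ref{cond}. Note that membership in $\cK$ depends only on the magnitudes of the entries.

For a signing $\sigma$, let $K^\sigma$ be obtained from $K$ by multiplying both $K_{i,j}$ and $K_{j,i}$ by $\sigma(\{i,j\})$, for each edge $\{i,j\}$. Since
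\begin{equation}\label{eq:low}
\Delta_{\{i\}}(K)=K_{i,i}\qquad\text{and}\qquad\Delta_{\{i,j\}}(K)=K_{i,i}K_{j,j}-K_{i,j}K_{j,i},
\end{equation}
the matrices $K^\sigma$ are precisely the magnitude-symmetric matrices that have the same principal minors of orders one and two as $K$.

Reversing the direction of a path or cycle multiplies the product of the entries of $K$ along it by its charge. A positive cycle $C=i_1\;i_2\;\ldots\;i_k\;i_1$ therefore has a well-defined \emph{weight}
\[
w(C)=K_{i_1,i_2}K_{i_2,i_3}\cdots K_{i_k,i_1}\ne0,
\]
and its weight in $K^\sigma$ is $\sigma(C)w(C)$. We say that a cycle $C$ is \emph{flipped} (by $\sigma$) if $\epsilon(C)=+1$ and $\sigma(C)=-1$.

\begin{lemma}\label{lm:diff}
If every flipped cycle of $G[S]$ has vertex set $S$, then
\[
\Delta_S(K)-\Delta_S(K^\sigma)=4(-1)^{|S|-1}\sum_{H}w(H),
\]
where $H$ runs over the flipped cycles of $G[S]$. In particular, the two minors are equal if $G[S]$ has no flipped cycle.
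\end{lemma}

\begin{proof}
A nonzero term in the Leibniz expansion of $\Delta_S(K)$ corresponds to a cover of $S$ by disjoint vertices, edges and directed cycles of $G[S]$. Sum over the two directions of each cycle. Then a vertex $i$ contributes the factor $K_{i,i}$, an edge $\{i,j\}$ contributes $-K_{i,j}K_{j,i}$, a negative cycle contributes $0$, and a positive cycle $H$ of length $h$ contributes $2(-1)^{h-1}w(H)$. Passing to $K^\sigma$ negates the factors of the flipped cycles and changes no other factor. By hypothesis, a cover that contains a flipped cycle consists of that cycle alone.
\end{proof}

\section{Properties of Minimal Flipped Cycles}\label{sec:flipped}

In this section, we fix a signing $\sigma$ and show that the sum in Lemma \ref{lm:diff} cannot cancel. Call a flipped cycle $C$ \emph{minimal} if every flipped cycle of $G[V(C)]$ has vertex set $V(C)$. All of those cycles are then minimal as well. We begin with the chords of such a cycle.

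\begin{lemma}\label{lm:chords}
Let $C$ be a minimal flipped cycle. Then
\begin{enumerate}[(i)]
\item each chord splits $C$ into two negative cycles;
\item any two crossing chords form, with two edges of $C$, a four-cycle $Q$ such that $\epsilon(Q)=\sigma(Q)=+1$;
\item if $X$ and $Y$ are the vertex sets of the two paths left by removing these two edges from $C$, then the edges of $Q$ are the only edges of $G$ between $X$ and $Y$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $k$ be the length of $C$. We use twice the fact that if two positive cycles have sum $C$, then exactly one of them is flipped.

The two cycles created by a chord have sum $C$, so they have the same charge. Each misses a vertex of $C$, so neither is flipped. This gives (i).

Two crossing chords $e,f$ cut $C$ into consecutive arcs $A_1,A_2,A_3,A_4$, where $e$ joins the ends of $A_1+A_2$ and $f$ joins the ends of $A_2+A_3$. The cycle
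\[
A_1+A_3+e+f=(A_1+A_2+e)+(A_2+A_3+f)
\]
is positive by (i), and likewise so is the cycle $A_2+A_4+e+f$. These two cycles have sum $C$ and total length $k+4$. The flipped one has length $k$ by minimality, so the other is the four-cycle required in (ii).

For (iii), label the vertices so that
\begin{equation}\label{eq:label}
\begin{aligned}
C&=1\;\;2\;\ldots\;k\;\;1, &\qquad X&=\{1,\ldots,j\},\\
Q&=1\;\;k\;\;j\;\;(j+1)\;\;1, & Y&=\{j+1,\ldots,k\},
\end{aligned}
\end{equation}
where $2\le j\le k-2$. The two chords are $\{1,j+1\}$ and $\{j,k\}$. The only edges between $X$ and $Y$ that meet both of them are $\{1,k\}$ and $\{j,j+1\}$. A fifth edge $g$ between $X$ and $Y$ is therefore disjoint from one of the chords, by symmetry from $\{1,j+1\}$, and so crosses it. Let $Q'$ be the four-cycle that (ii) gives for this crossing. Its two edges in $C$ join $1$ and $j+1$ either to $k$ and $j$, or to $2$ and $j+2$, respectively. As $g\ne\{j,k\}$, the second case holds, and
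\[
C+Q+Q'=2\;\ldots\;j\;\;k\;\ldots\;(j+2)\;\;2,
\]
where the labels increase from $2$ to $j$ and decrease from $k$ to $j+2$. This is a flipped cycle that misses $1$ and $j+1$, contrary to minimality.
\end{proof}

The next lemma is the heart of the proof. Its last sentence is used only in Section \ref{sec:alg}.

\begin{lemma}\label{lm:key}
Let $K$ satisfy Condition \ref{cond}, let $C$ be a minimal flipped cycle, and let $S=V(C)$. Then $\Delta_S(K^\sigma)\ne\Delta_S(K)$. Moreover, every flipped cycle of $G[S]$ differs from $C$ by a sum of positive four-cycles of $G[S]$.
\end{lemma}

\begin{proof}
Let $Z$ be the total weight of the flipped cycles of $G[S]$. By Lemma \ref{lm:diff}, the first claim says that $Z\ne0$. We use induction on the number of chords of $C$.

Suppose that no two chords cross. If a cycle with vertex set $S$ used a chord $\{u,v\}$, then deleting $u$ and $v$ from it would leave a path that visits both components of $C-\{u,v\}$, and some edge of this path would cross $\{u,v\}$. So $C$ is the only cycle with vertex set $S$, and $Z=w(C)\ne0$.

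Otherwise, take two crossing chords, with $Q$, $X$ and $Y$ as in \eqref{eq:label}. A flipped cycle of $G[S]$ has vertex set $S$, so it has a nonzero even number of edges between $X$ and $Y$. These lie in $Q$ by Lemma \ref{lm:chords}(iii), and $Q$ itself is not flipped, so there are exactly two. Since $|X|,|Y|\ge2$, the rest of the cycle consists of a path $P$ from $1$ to $j$ with vertex set $X$ and a path $R$ from $j+1$ to $k$ with vertex set $Y$. There are two ways to close up these paths, and $\epsilon(Q)=\sigma(Q)=+1$. Hence the flipped cycles of $G[S]$ come in pairs
\[
H=P+R+\{j,j+1\}+\{k,1\},\qquad H+Q=P+R+\{1,j+1\}+\{k,j\}.
\]
Traverse $R$ from $j+1$ to $k$ in both cycles, so that they traverse $P$ in opposite directions. Lemma \ref{lm:chords}(i), applied to $H$ and its chord $\{1,j+1\}$, gives $\epsilon(P)=-\epsilon_{1,j+1}\epsilon_{j,j+1}$. Therefore
\[
\frac{w(H+Q)}{w(H)}=\epsilon(P)\,\frac{K_{1,j+1}K_{k,j}}{K_{j,j+1}K_{k,1}}=-r,
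\qquad\text{where}\quad r=\frac{K_{j+1,1}K_{k,j}}{K_{j+1,j}K_{k,1}}.
\]
The number $r$ is the same for every pair, and $r\ne1$ by Condition \ref{cond}. Thus
\[
Z=(1-r)Z_0,
\]
where $Z_0$ is the total weight of the flipped cycles of $G[S]$ that avoid the two chords. Delete these chords by setting the four corresponding entries of $K$ to zero. Condition \ref{cond} still holds and $C$ is still a minimal flipped cycle, so $Z_0\ne0$ by induction. The second claim holds for each $H$ by the same induction, and hence also for each $H+Q$.
\end{proof}

\section{Identifying the Minimal Order}\label{sec:order}

In this section, we prove the main theorem. For completeness, we first check that $\ell_+$ is well defined. We use two textbook facts about a two-connected graph (see \cite[Chapter 3]{Diestel}). By Whitney's theorem, it can be built from any one of its cycles by repeatedly adding an \emph{ear}, a path that meets the current subgraph in exactly its two distinct ends. Each ear preserves two-connectivity and raises the dimension of the cycle space by one. By Menger's theorem, any two of its vertex sets of size at least two are joined by two disjoint paths (possibly trivial), each meeting each set in just one vertex.

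\begin{proposition}\label{prop:span}
If $B$ is a two-connected charged graph, then its positive cycles span $\cC^+(B)$.
\end{proposition}

\begin{proof}
We may assume that $B$ has a negative cycle $F$, since otherwise $\cC^+(B)=\cC(B)$. Build $B$ from $F$ by adding ears. Their number is $\dim\cC(B)-1=\dim\cC^+(B)$. Join the ends of each ear to $F$ by two disjoint paths in the subgraph built before it. The resulting path can be closed up by either of two arcs of $F$. These have opposite charges, so one choice gives a positive cycle. The cycles obtained in this way are linearly independent, because each contains an ear that the earlier ones do not use.
\end{proof}

The lemmas above give the exact order at which two matrices can first be told apart, and the theorem follows by linear algebra.

\begin{proposition}\label{prop:first}
Let $K$ satisfy Condition \ref{cond} and let $\sigma$ be a signing. If no cycle is flipped, then $K$ and $K^\sigma$ have the same principal minors. Otherwise, the least order of a principal minor on which they differ is the length of a shortest flipped cycle.
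\end{proposition}

\begin{proof}
By Lemma \ref{lm:diff}, the minors indexed by $S$ agree unless $G[S]$ has a flipped cycle. A shortest flipped cycle is minimal, so the minors indexed by its vertex set differ, by Lemma \ref{lm:key}.
\end{proof}

\begin{theorem}\label{thm:main}
Let $K$ be a magnitude-symmetric matrix that satisfies Condition \ref{cond}, and let $\ell_+$ be the simple cycle sparsity of its charged sparsity graph.
\begin{enumerate}[(i)]
\item If $K'$ is magnitude-symmetric and $\Delta_S(K')=\Delta_S(K)$ whenever $|S|\le\ell_+$, then $\Delta_S(K')=\Delta_S(K)$ for every $S\subseteq[N]$.
\item If $\ell_+\ge3$, then there is a signing $\sigma$ such that $K^\sigma$ and $K$ agree on all principal minors of order less than $\ell_+$ and differ on one of order $\ell_+$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $U_\ell$ be the span of the positive cycles of $G$ of length at most $\ell$. By the definition of $\ell_+$, the space $U_{\ell_+}$ is the direct sum of the spaces $\cC^+(B)$ over all blocks $B$, and so contains every positive cycle. Also $U_{\ell_+-1}\ne U_{\ell_+}$ if $\ell_+\ge3$.

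In (i), we have $K'=K^\sigma$ for some $\sigma$, by \eqref{eq:low}. By Proposition \ref{prop:first}, no cycle of length at most $\ell_+$ is flipped. Hence $\sigma=+1$ on $U_{\ell_+}$, no cycle at all is flipped, and all principal minors agree.

For (ii), choose $\sigma$ equal to $+1$ on $U_{\ell_+-1}$ but not on all of $U_{\ell_+}$. A shortest flipped cycle then has length $\ell_+$, and Proposition \ref{prop:first} applies.
\end{proof}

If $K\in\cK$, then $K$ satisfies Condition \ref{cond} and every $K^\sigma$ lies in $\cK$. Theorem \ref{thm:main} therefore contains \cite[Theorem 1]{BU} in full.

\section{Recovering a Matrix by Testing Signs}\label{sec:alg}

In this section, we turn Lemma \ref{lm:key} into an algorithm. The matrix $K$ is unknown and satisfies Condition \ref{cond}, and we may query its principal minors. Queries and exact real operations, including square roots, have unit cost. As in \cite{BU}, let $\phi_G$ be the least $\phi\ge2$ such that any two edges in a common block lie on a cycle of length at most $\phi$. For $T\subseteq[N]$, let $\cP(T)$ be the span of the positive cycles of $G[T]$. The proof of Proposition \ref{prop:span}, applied to each block of $G[T]$, constructs a basis of $\cP(T)$ in polynomial time. The algorithm has three steps.

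\medskip
\noindent{\bf Step 1:} Find a matrix $K'=K^\sigma$, for some unknown signing $\sigma$.
\smallskip

Query the minors of orders one and two. By \eqref{eq:low}, they give the diagonal, the magnitudes of all entries, and $G$. Choose the signs above the diagonal arbitrarily.

\medskip
\noindent{\bf Step 2:} Find sets $T_i$ of size at most $3\phi_G$ with $\sum_i\cP(T_i)=\cP([N])$.
\smallskip

In each block $B$, take a breadth-first search tree with root $z$, and let $F_1,F_2,\ldots$ be its fundamental cycles, with $F_1$ negative if any of them is. The fundamental cycle of an edge $\{u,v\}$ has length at most $d(z,u)+d(z,v)+1$, where $d$ is distance in $B$. This is at most $\phi_G$, since some cycle of length at most $\phi_G$ passes through $z$ and $\{u,v\}$. For each $i$, choose distinct edges of $F_1$ and $F_i$, and find a shortest cycle $D_i$ through both. This amounts to finding a shortest pair of internally disjoint paths between their midpoints, which takes polynomial time \cite{Suurballe}. Let $T_i$ be the vertex set of the two-connected graph $F_1\cup F_i\cup D_i$. By Proposition \ref{prop:span}, $\cP(T_i)$ contains $F_i$ if $F_i$ is positive, and $F_1+F_i$ if $F_i$ is negative. These vectors span $\cC^+(B)$.

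\medskip
\noindent{\bf Step 3:} Correct the signs of $K'$, one query at a time.
\smallskip

Start with the subspace $W=\{0\}$, and repeat the following round while some $\cP(T_i)\not\subseteq W$. Delete vertices from $T_i$ one at a time to reach a set $S$ with
\begin{equation}\label{eq:S}
\cP(S)\not\subseteq W\qquad\text{and}\qquad\cP(S\setminus\{v\})\subseteq W\quad\text{for all }v\in S,
\end{equation}
and query $\Delta_S(K)$. For each functional on $W+\cP(S)$ that equals $+1$ on $W$, extend it to a signing $\tau$ and test whether $\Delta_S((K')^\tau)=\Delta_S(K)$. For a $\tau$ that passes, replace $K'$ by $(K')^\tau$ and $W$ by $W+\cP(S)$. After the last round, output $K'$.

\begin{theorem}\label{thm:alg}
Let $N\ge2$, and let $K\in\R^{N\times N}$ be a magnitude-symmetric matrix that satisfies Condition \ref{cond}.
\begin{enumerate}[(i)]
\item The algorithm outputs a matrix $K^\sigma$ with the same principal minors as $K$. It takes polynomial time and makes at most $N^2$ queries, each of order at most $3\phi_G$.
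\item If $K\in\cK$, then there is a $\tilde K\in\cK$ with the same entry magnitudes as $K$ on which every recovery algorithm for $\cK$ must make a query of order at least $\phi_G$.
\end{enumerate}
\end{theorem}

\begin{proof}
We claim that throughout Step 3 we have $K'=K^\sigma$ with $\sigma=+1$ on $W$. In a given round, $(K')^\tau=K^{\sigma\tau}$ and $\sigma\tau=+1$ on $W$. By \eqref{eq:S}, any cycle of $G[S]$ flipped by $\sigma\tau$ has vertex set $S$, and is therefore minimal. By Lemmas \ref{lm:diff} and \ref{lm:key}, $\tau$ passes if and only if $\sigma\tau=+1$ on $\cP(S)$. So exactly one functional passes, and the claim is preserved. At the end $W=\cP([N])$, so no cycle is flipped and the output is correct.

Each round enlarges $W$, so there are at most $|E|$ rounds and at most $N+\binom N2+|E|\le N^2$ queries. A round makes $2^t$ tests, where $t=\dim(W+\cP(S))-\dim W$. If $|S|\le4$, then $t\le\dim\cC(G[S])\le3$. If $|S|\ge5$, then $t=1$. Indeed, suppose that two positive cycles $C,H$ of $G[S]$ were independent modulo $W$. Some signing equal to $+1$ on $W$ would flip both, and by \eqref{eq:S} both would be minimal with vertex set $S$. By Lemma \ref{lm:key}, $C+H$ would be a sum of positive four-cycles of $G[S]$. These lie in $W$ by \eqref{eq:S}, a contradiction. This proves (i).

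Part (ii) is clear if $\phi_G=2$, because the diagonal does not determine the minors of order two. Otherwise, take distinct edges $e,e'$ such that a shortest cycle through both has length $\phi_G$. Choose the signs of $\tilde K$ so that $e$ and $e'$ are its only negative edges. That cycle is then positive, while every shorter positive cycle avoids $e$ and $e'$. Hence $\ell_+\ge\phi_G$ for $\tilde K$. By Theorem \ref{thm:main}(ii), some matrix in $\cK$ agrees with $\tilde K$ on all principal minors of order less than $\phi_G$, but not on all principal minors.
\end{proof}

{\small
\begin{thebibliography}{99}

\bibitem{ACGGRS}
A.~Aravind, A.~Chatterjee, S.~Ghosh, R.~Gurjar, R.~Raj, and C.~Saha.
Learning read-once determinants and the principal minor assignment problem.
arXiv:2603.04255, 2026.

\bibitem{Brunel}
V.-E. Brunel.
Learning signed determinantal point processes through the principal minor assignment problem.
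In \emph{Advances in Neural Information Processing Systems}, pages 7365--7374, 2018.

\bibitem{BU}
V.-E. Brunel and J.~Urschel.
Recovering a magnitude-symmetric matrix from its principal minors.
arXiv:2404.06302, 2024.

\bibitem{Camion}
P.~Camion.
Caract\'erisation des matrices unimodulaires.
\emph{Cahiers du Centre d'\'Etudes de Recherche Op\'erationnelle}, 5:181--190, 1963.

\bibitem{CGGR}
A.~Chatterjee, S.~Ghosh, R.~Gurjar, and R.~Raj.
Characterizing and testing principal minor equivalence of matrices.
arXiv:2410.01961, 2024.

\bibitem{Diestel}
R.~Diestel.
\emph{Graph Theory}.
Springer, fifth edition, 2017.

\bibitem{ES}
G.~M. Engel and H.~Schneider.
Matrices diagonally similar to a symmetric matrix.
\emph{Linear Algebra and its Applications}, 29:131--138, 1980.

\bibitem{survey}
T.~Kavitha, C.~Liebchen, K.~Mehlhorn, D.~Michail, R.~Rizzi, T.~Ueckerdt, and K.~A. Zweig.
Cycle bases in graphs: characterization, algorithms, complexity, and applications.
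\emph{Computer Science Review}, 3(4):199--243, 2009.

\bibitem{KT}
A.~Kulesza and B.~Taskar.
Determinantal point processes for machine learning.
\emph{Foundations and Trends in Machine Learning}, 5(2--3):123--286, 2012.

\bibitem{Loewy}
R.~Loewy.
Principal minors and diagonal similarity of matrices.
\emph{Linear Algebra and its Applications}, 78:23--64, 1986.

\bibitem{RKT}
J.~Rising, A.~Kulesza, and B.~Taskar.
An efficient algorithm for the symmetric principal minor assignment problem.
\emph{Linear Algebra and its Applications}, 473:126--144, 2015.

\bibitem{Suurballe}
J.~W. Suurballe.
Disjoint paths in a network.
\emph{Networks}, 4(2):125--145, 1974.

\bibitem{UBMR}
J.~Urschel, V.-E. Brunel, A.~Moitra, and P.~Rigollet.
Learning determinantal point processes with moments and cycles.
In \emph{International Conference on Machine Learning}, pages 3511--3520, 2017.

\end{thebibliography}
}

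\end{document}
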